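# Efficiency in constrained location problems with arbitrary norms: when the projection formula holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiobjective Euclidean location problem with a closed convex feasible set $S$, the weakly efficient points are known to be the closest-point projections onto $S$ of the unconstrained ones. We determine all pairs, formed by a norm on $\mathbb R^n$ and a nonempty closed convex set $S$, for which this formula holds for every finite set of demand points. Neither smoothness nor strict convexity is assumed. If $n\ge3$ and $S$ has interior points, the formula holds exactly for the whole space, for slabs along which the norm separates, for cylinders over boxes in an $\ell_p$-summand ($p<\infty$), and for cylinders over convex sets in a Euclidean summand. Feasible sets of lower dimension are classified as well. In particular, for the $\ell_p$-metrics with $n\ge 3$, $1<p<\infty$ and $p\ne2$, it holds exactly for boxes and for sets parallel to a coordinate plane.

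*Keywords:* weak efficiency; location theory; metric projection; $\ell_p$-sums

## 1. The model

Distances in $X=\mathbb R^n$ are measured by an arbitrary norm $\|\cdot\|$. We are given a nonempty finite set $A\subset X$ of demand points and a nonempty closed convex set $S\subseteq X$ of feasible sites. A site $x\in S$ is *weakly efficient* if no $y\in S$ satisfies $\|y-a\|<\|x-a\|$ for all $a\in A$. These sites form the set $\operatorname{WE}(A,S)$, and we put $\operatorname{WE}(A)=\operatorname{WE}(A,X)$. For strictly convex norms, weak efficiency and efficiency coincide.

Let $\operatorname{proj}_S z$ be the set of points of $S$ closest to $z$, and let $\operatorname{proj}_S Z=\bigcup_{z\in Z}\operatorname{proj}_S z$. We say that $S$ has the *projection property* if
$$
\operatorname{WE}(A,S)=\operatorname{proj}_S\operatorname{WE}(A)\qquad\text{for every nonempty finite }A\subset X .
$$
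The property is invariant under translations of $S$, and it is trivial for single points and for $X$.

For ellipsoidal norms, i.e. those induced by a scalar product, $\operatorname{WE}(A)=\operatorname{conv}A$ (Kuhn, 1967). Carrizosa, Conde, Fernández and Puerto (1993) proved that every $S$ then has the projection property. They left open the case of nonellipsoidal metrics, in particular the $\ell_p$-metrics. In the plane, the property was established for strictly convex norms by Carrizosa and Plastria (1996) and for all norms by Ndiaye and Michelot (1998). The latter authors also gave geometrical efficiency conditions in any dimension. More recently, Auger, Brockhoff, Opravš and Tušar (2026) obtained a projection formula for strictly convex quadratic objectives, in which the metric used to project varies with the point projected.

It is easy to see that the property can fail when $n=3$. Take the $\ell_p$-norm with $1<p<\infty$, the set $S=\{x_1+x_2+x_3\le0\}$, and $A=\{(2,1,0),(0,1,2)\}$. The midpoint of $A$ projects to $0$. But $0$ is weakly efficient only if a convex combination of $(2^{p-1},1,0)$ and $(0,1,2^{p-1})$ is parallel to $(1,1,1)$, which forces $p=2$.

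Our aim is to find all the cases in which the property holds. Theorem 1 does so for $\dim S=1$, and Theorem 2, the main result, for $\dim S\ge2$. Theorem 3 gives the explicit answer for the $\ell_p$-metrics.

We write
$$
\partial(z)=\{q\in X^*:\|q\|_*\le1,\ q(z)=\|z\|\},\qquad 
D(z)=\{e\in X:\|z+te\|<\|z\|\text{ for some }t>0\}
$$
for the subdifferential and the descent cone of the norm at $z$. The cone $D(z)$ is convex and does not contain $0$. It consists of the directions in which the directional derivative is negative. Moreover $D(tz)=D(z)=-D(-z)$ for $t>0$, and the set $\{(z,e):e\in D(z)\}$ is open.

Let $\Lambda$ be the set of nonnegative weights $(\lambda_a)_{a\in A}$ with sum one. The following standard facts come from convexity, the convex theorem of the alternative and the triangle inequality.

* **(F1)** A point $x\in S$ belongs to $\operatorname{WE}(A,S)$ iff $\bigcap_a D(x-a)$ misses $S-x$, or equivalently misses the closed cone generated by $S-x$. Also, $\operatorname{proj}_Sz=\operatorname{WE}(\{z\},S)$.
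* **(F2)** For any $p\in[1,\infty)$, the set $\operatorname{WE}(A,S)$ is the union over $\lambda\in\Lambda$ of the sets of minimizers of $\sum_a\lambda_a\|\cdot-a\|^p$ on $S$. In particular, $x\in\operatorname{WE}(A)$ iff $0\in\sum_a\lambda_a\partial(x-a)$ for some $\lambda\in\Lambda$.
* **(F3)** $[a,b]\subseteq\operatorname{WE}(A)$ for $a,b\in A$, and $\operatorname{WE}(z+tA)=z+t\operatorname{WE}(A)$ for $z\in X$, $t\ne0$.

## 2. Factors

A nonzero linear subspace $V$ of $X$ is a *factor* of $X$ if it has a linear complement $W$ such that
$$
\|w+v\|=F(w,\|v\|)\qquad(w\in W,\ v\in V),
$$
where each function $F(w,\cdot)$ is strictly increasing on $[0,\infty)$. The closest-point projection onto $V$ is then the linear map $P(w+v)=v$. The space $X$ is a factor of itself, and for an ellipsoidal norm every nonzero subspace is a factor. The notion is a form of the separability used in utility theory (see Gorman, 1968).

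**Lemma 1.** *Let $V$ be a subspace with $\dim V\ge2$, and put*
$$W=\{w\in X:\|w+v\|\ge\|w\|\text{ for all }v\in V\}.$$
*Suppose that $D(a)\cap D(b)\cap V=\emptyset$ whenever $[a,b]$ meets $W$. Then $V$ is a factor.*

**Proof.** Put $C(z)=D(z)\cap V$. For $w\in W$, $z\in X$ and $t>0$, the segment $[w+z,w-tz]$ contains $w$. Hence $C(w+z)$ misses $C(w/t-z)$. Letting $t\to\infty$ and using openness, we get
$$
C(w+z)\cap C(-z)=\emptyset\qquad(w\in W,\ z\in X).\tag{1}
$$

Fix $w\in W$, and define $\varphi(v)=\|w+v\|$ and $\nu(v)=\|v\|$ on $V$. Suppose both are differentiable at $v\neq0$. By (1), no $e\in V$ satisfies $\nabla\varphi(v)e<0<\nabla\nu(v)e$. Thus $\nabla\varphi(v)$ is a multiple of $\nabla\nu(v)$.

Consider the locally Lipschitz function $\psi(r,v)=\varphi(rv/\nu(v))$ on $(0,\infty)\times(V\setminus\{0\})$. By Fubini's theorem, for almost every $(r,v)$ both $\varphi$ and $\nu$ are differentiable at $rv/\nu(v)$. For such $(r,v)$, the derivative of $v\mapsto v/\nu(v)$ takes its values in $\ker\nabla\nu(v)$, so $\nabla_v\psi=0$. Since $V\setminus\{0\}$ is connected, $\psi$ does not depend on $v$. Therefore $\|w+v\|=F(w,\|v\|)$, where $F(w,\cdot)$ is convex and minimal at $0$.

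If $F(w,\cdot)$ were not strictly increasing, then $w+v_0\in W$ for some nonzero $v_0\in V$. Applying the above to $w+v_0$, we would find that $\varphi$ is symmetric about both $0$ and $v_0$. It would then be periodic, which is impossible.

Consequently every $z\in X$ has a unique closest point $Pz$ in $V$, and
$$W=P^{-1}(0),\qquad P(z+v)=Pz+v\quad(v\in V),\qquad C(z)=C(Pz).$$

It remains to show that $W$ is a subspace. It is clearly closed under scalar multiplication. Let $w,w'\in W$, and put $v_0=P(w+w')$ and $z=w'-v_0/2$. Then $P(w+z)=P(-z)=v_0/2$, so (1) gives $C(v_0/2)=\emptyset$. Hence $v_0=0$, that is, $w+w'\in W$. ∎

**Lemma 2.** *Let $V$ be a factor with projection $P$, and let $S\subseteq V$. Then*
$$
\operatorname{WE}(A,S)=\operatorname{WE}(PA,S),\qquad \operatorname{proj}_S=\operatorname{proj}_S\circ P,\qquad P\operatorname{WE}(A)=\operatorname{WE}(PA,V).
$$
*Hence $S$ has the projection property in $X$ iff it has it in $V$.*

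**Proof.** For $x,y\in V$, we have $\|y-a\|<\|x-a\|$ iff $\|y-Pa\|<\|x-Pa\|$. This proves the first two identities. The same comparison on the translates of $V$ gives $P\operatorname{WE}(A)\subseteq\operatorname{WE}(PA,V)$.

For the converse, after a translation, suppose that $0\in\operatorname{WE}(PA,V)$. We must find a point of $W\cap\operatorname{WE}(A)$. Write $a=w_a+v_a$ with $w_a\in W$ and $v_a\in V$. If some $v_a$ is zero, then $a$ is such a point, so assume that none is. By (F2), there are $\lambda\in\Lambda$ and subgradients $p_a\in V^*$ of the norm of $V$ at $-v_a$ such that $\sum_a\lambda_ap_a=0$.

The function $G(w,r)=F(w,|r|)$ is a norm on $W\times\mathbb R$, since it equals $\|w+rv\|$ for any unit vector $v\in V$. Let $(q,\beta)\in\partial G(w-w_a,\|v_a\|)$. Strict monotonicity gives $\beta>0$, and the subgradient inequality gives
$$
(q,\beta p_a)\in\partial(w-a),\qquad q(w)\ge\|w-a\|-\|a\|.\tag{2}
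$$
Let $T_a(w)$ be the set of all the quotients $q/\beta$, and let $T=\sum_a\lambda_aT_a$. The map $T$ is upper semicontinuous, with nonempty compact convex values.

Identify $W^*$ with $W$ through a scalar product. By (2), there is a Euclidean ball $B\subseteq W$ centred at $0$ such that $\langle q,w\rangle>0$ whenever $w$ is on the boundary of $B$ and $q\in T(w)$. Let $\pi$ be the radial retraction onto $B$. The map $y\mapsto\pi y-T(\pi y)$ has bounded range, so by Kakutani's theorem it has a fixed point $y$.

Put $w=\pi y$, so that $w-y\in T(w)$. If $y\notin B$, then $w$ is on the boundary of $B$ and $w-y$ is a negative multiple of $w$, which is excluded. Hence $y=w$ and $0\in T(w)$. For suitable subgradients $(q_a,\beta_a)$ we therefore have
$$\sum_a\frac{\lambda_a}{\beta_a}\,(q_a,\beta_ap_a)=0.$$
By (2) and (F2), $w\in\operatorname{WE}(A)$. ∎

Now let $H$ be a hyperplane which is a factor. Let $u_H$ be a unit vector spanning its complement, and let $f_H$ be the linear form with kernel $H$ and $f_H(u_H)=1$. Then
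$$
\|y+tu_H\|=N_H(\|y\|,t)\qquad(y\in H,\ t\in\mathbb R).\tag{3}
$$
Here $N_H$ is a norm on $\mathbb R^2$ which is even in each variable and strictly increasing in the first one on $[0,\infty)$, with $N_H(1,0)=N_H(0,1)=1$.

The reflection $R_Hx=x-2f_H(x)u_H$ is an isometry. In the rest of this section we fix a scalar product that is invariant under the compact group of linear isometries of $X$. Then $H=u_H^\perp$.

**Lemma 3.** *Let $n\ge3$, and let $H_1\ne H_2$ be hyperplanes which are factors. There is $p\in[1,\infty)$ such that*
$$N_{H_1}(r,t)=N_{H_2}(r,t)=(|r|^p+|t|^p)^{1/p}.$$
*If $u_{H_1}$ and $u_{H_2}$ are not orthogonal, then $p=2$.*

**Proof.** We abbreviate the subscript $H_i$ to $i$. Choose $y\in H_1\cap H_2$ with $\|y\|=1$.

*Orthogonal case.* Here the argument is that of Bohnenblust (1940). For $r,s,t\ge0$,
$$
N_2(N_1(r,s),t)=\|ry+su_1+tu_2\|=N_1(N_2(r,t),s).
$$
Taking $r=0$ gives $N_2(s,t)=N_1(t,s)$. Hence the operation $s*t=N_1(s,t)$ on $[0,\infty)$ is associative and strictly increasing in both variables.

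Let $c_k=1*\cdots*1$, with $k$ terms. This sequence is strictly increasing, and homogeneity gives $c_{kl}=c_kc_l$. Comparing the powers of $k$ with those of $2$ shows that $c_k=k^{1/p}$ for some $p\in(0,\infty)$. Since $c_2\le2$, we have $p\ge1$. Finally, $k^{1/p}*l^{1/p}=(k+l)^{1/p}$, and the formula follows by homogeneity and continuity.

*Nonorthogonal case.* The hyperplane $H_3=R_1H_2$ is also a factor, with $u_3=R_1u_2$. The vectors $u_1,u_2,u_3$ are pairwise nonparallel and lie in one plane $U$, orthogonal to $y$. Let $P_i$ be the orthogonal projection onto $H_i$, and let $e_i$ span the line $P_iU=U\cap H_i$. By (3),
$$
\|z\|<\|z'\|\iff\|P_iz\|<\|P_iz'\|\qquad\text{whenever }z-z'\in H_i.\tag{4}
$$
For $x\in U$, the validity of $\|x\|<\|y+x\|$ is therefore unchanged when $x$ is replaced by $P_ix$. This inequality holds near $0$, and $(P_1P_2)^kx\to0$. Hence it holds for every $x\in U$.

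Put $h(x)=\|y+x\|$ on $U$. Where $h$ is differentiable, the homogeneous function $(r,x)\mapsto\|ry+x\|$ is differentiable at $(1,x)$. By convexity, its derivative in $r$ satisfies
$$
\eta(x):=h(x)-\langle\nabla h(x),x\rangle\ge\|y+x\|-\|x\|>0 .
$$
Thus $\xi=\nabla h/\eta$ is a locally bounded vector field, defined almost everywhere on $U$.

At a point $x$ of differentiability, $\rho y+e_i\in D(y+x)$ iff $\rho+\langle\xi(x),e_i\rangle<0$. By (4), this is also equivalent to $\rho y+e_i\in D(y+P_ix)$. Hence $\langle\xi(x),e_i\rangle$ depends only on $P_ix$, and its distributional derivative along $u_i$ vanishes. In orthonormal coordinates on $U$, with $u_i=(\alpha,\beta)$, this reads
$$
\alpha^2\,\partial_1\xi_2+\alpha\beta\,(\partial_2\xi_2-\partial_1\xi_1)-\beta^2\,\partial_2\xi_1=0 .
$$
The identity holds for three pairwise nonparallel vectors $(\alpha,\beta)$. Therefore $\partial_1\xi_2=\partial_2\xi_1=0$ and $\partial_1\xi_1=\partial_2\xi_2$. This last distribution has zero gradient, so $\xi(x)=cx+b$ almost everywhere, for some $c\in\mathbb R$ and $b\in U$. Since $h$ is invariant under $R_1$ and $R_2$, both reflections fix $b$. Thus $b=0$.

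It follows that $h=\eta\,(1+c\langle x,x\rangle)$ almost everywhere, so $c\ge0$ and
$$\nabla\log h=\frac{cx}{1+c\langle x,x\rangle}.$$
As $h$ is Lipschitz and $h(0)=1$, we obtain $h(x)^2=1+c\langle x,x\rangle$. By homogeneity and continuity, $\|ry+x\|^2=r^2+c\langle x,x\rangle=r^2+\|x\|^2$ for $r\ge0$. Taking $x=tu_i$ completes the proof. ∎

**Lemma 4.** *Let $n\ge3$, and let $\mathcal H$ be a family of at least two hyperplanes which are factors. Put $Y=\bigcap\mathcal H$ and $U=\operatorname{span}\{u_H:H\in\mathcal H\}$. Then $X=Y\oplus U$, and one of the following holds.*

1. *The vectors $u_H$ form a basis $u_1,\dots,u_m$ of $U$, and for some $p\in[1,\infty)$ we have $\|y+\sum t_iu_i\|^p=\|y\|^p+\sum|t_i|^p$ for all $y\in Y$, $t\in\mathbb R^m$. The members of $\mathcal H$ are the hyperplanes $t_i=0$.*
2. *The norm of $U$ is ellipsoidal, and $\|y+u\|^2=\|y\|^2+\|u\|^2$ for all $y\in Y$, $u\in U$.*

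**Proof.** We have $Y=U^\perp$. By Lemma 3, all the $N_H$ are the $\ell_p$-norm for the same $p$. If $p\ne2$, the vectors $u_H$ are pairwise orthogonal, and repeated use of (3) gives the first alternative.

Let $p=2$. Consider the vectors $u$ for which
$$x\longmapsto\|x+u\|^2-\|x\|^2-\|u\|^2$$
is a linear form on $X$ vanishing on $Y$. By (3), they include all multiples of each $u_H$. Expanding $\|x+u+u'\|^2$ in two steps shows that they are closed under addition. Hence they include all of $U$. Taking $x\in Y$ gives the stated identity. Adding the values at $x$ and $-x$, for $x\in U$, gives the parallelogram law on $U$. ∎

## 3. Weakly efficient points on lines and in the plane

Call a set $C\subseteq X$ *stable* if $\operatorname{WE}(A)\subseteq C$ for every nonempty finite $A\subseteq C$. By (F3), a stable set is convex, and its translates and its negative are stable. By (F2), a subspace $L$ is stable iff $0\notin\operatorname{conv}\bigcup_{l\in L}\partial(z+l)$ for every $z\notin L$.

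For $v\ne0$, let $K_v$ be the open cone $\{z:v\in D(z)\}$.

**Theorem 1.** *Let $S$ be a one-dimensional closed convex set parallel to $V=\mathbb Rv$. The following are equivalent.*

(i) *$S$ has the projection property.*

(ii) *$K_v$ is stable.*

(iii) *There are linear forms $g_1,g_2$ such that $\operatorname{proj}_Vz$ is the segment $[g_1(z)v,\,g_2(z)v]$ for all $z\in X$, and either $g_1=g_2$ or the subspace $L=\ker g_1\cap\ker g_2$ is stable.*

*In particular, for a strictly convex norm, (i) holds iff $\operatorname{proj}_V$ is linear.*

**Proof.** We may assume that $S=Iv$, where $I$ is a closed interval with $0$ in its interior. Let $\kappa(t)$ be the point of $I$ closest to $t$. Write $\operatorname{proj}_Vz=[m(z),M(z)]v$ with $m\le M$. Then $M$ is positively homogeneous, and
$$M(z+tv)=M(z)+t,\qquad m(z)=-M(-z),\qquad K_v=\{M<0\}.$$
We have $v\in D(tv-a)$ iff $t<m(a)$, and $-v\in D(tv-a)$ iff $t>M(a)$. So (F1) gives
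$$
\operatorname{WE}(A,S)=\kappa\big([\min_A m,\max_AM]\big)v,\qquad \operatorname{proj}_Sz=\kappa\big([m(z),M(z)]\big)v.\tag{5}
$$
By translating and reflecting $K_v$, we see that (ii) is equivalent to
$$
\min_Am\le m(z)\le M(z)\le\max_AM\qquad\text{for all }A\text{ and all }z\in\operatorname{WE}(A).\tag{6}
$$

(i)⇒(ii). If $A\subset K_v$, then $\operatorname{WE}(A,S)\subset(-\infty,0)v$ by (5). Hence $\kappa(M(z))<0$, and so $M(z)<0$, for all $z\in\operatorname{WE}(A)$.

(ii)⇒(i). Relations (5) and (6) give $\operatorname{proj}_S\operatorname{WE}(A)\subseteq\operatorname{WE}(A,S)$. Conversely, let $m(a)\le t\le M(b)$ with $a,b\in A$. The disjoint open sets $\{M<t\}$ and $\{m>t\}$ cannot cover $[a,b]$, since the first omits $b$ and the second omits $a$. So $t\in[m(z),M(z)]$ for some $z\in[a,b]\subseteq\operatorname{WE}(A)$. Now apply (5).

(ii)⇒(iii). The cone $K_v$ is convex, so $M$ is sublinear. Let $g$ be the gradient of $M$ at a point $z_0$ of differentiability. Then $m\le g\le M$, $g(z_0)=M(z_0)$ and $g(v)=1$. Applying (6) to $z_0\pm\varepsilon A$ and letting $\varepsilon\downarrow0$, we obtain
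$$
\min_Ag\le g(z)\le\max_Ag\qquad(z\in\operatorname{WE}(A)).\tag{7}
$$

Suppose that $m(z)<g(z)<M(z)$ for some $z\in X$. Then $g$ is negative at both $a=z-M(z)v$ and $b=m(z)v-z$. Choose $q$ with $\|q\|_*\le1$, $q(v)=0$ and $q(z)=\operatorname{dist}(z,V)$. Then $q\in\partial(a)$ and $-q\in\partial(b)$. Hence $0\in\operatorname{WE}(\{a,b\})$, contradicting (7).

Thus $g(z)\in\{m(z),M(z)\}$ for all $z$. Three distinct linear forms take three distinct values at some point, so $M$ has at most two gradients $g_1,g_2$. By continuity, $M=\max(g_1,g_2)$, and hence $m=\min(g_1,g_2)$. The stability of $L$ follows from (7).

(iii)⇒(ii). We have $g_1(v)=g_2(v)=1$ and $K_v=\{g_1<0\}\cap\{g_2<0\}$. By symmetry, it suffices to prove that $\{g_1<0\}$ is stable.

If it is not, (F2) provides finitely many vectors $c_j$ with $g_1(c_j)>0$, subgradients $q_j\in\partial(c_j)$, and numbers $\lambda_j>0$ with $\sum\lambda_jq_j=0$. Put $c_j'=c_j-g_1(c_j)v$. Then
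$$\|c_j\|\ge\|c_j'\|\ge q_j(c_j')=\|c_j\|-g_1(c_j)\,q_j(v).$$
So every $q_j(v)$ is nonnegative, and therefore zero. It follows that $q_j\in\partial(c_j')$ and $0\in\operatorname{proj}_Vc_j$. Hence $g_2(c_j)\le0$, and in particular $g_1\ne g_2$.

The points $b_j=c_j'/(g_1(c_j)-g_2(c_j))$ lie in the set $\{g_1=0,\ g_2=-1\}$, a translate of $L$ which omits $0$. But $q_j\in\partial(b_j)$, so $0$ is weakly efficient for these points. This contradicts the stability of $L$. ∎

The next result is due to Ndiaye and Michelot (1998). We include a short proof based on Theorem 1.

**Lemma 5.** *If $n=2$, every nonempty closed convex set $S$ has the projection property.*

**Proof.** Let $v\ne0$, and complete it to a basis $b,v$. In the notation of the preceding proof, $\operatorname{proj}_{\mathbb Rv}(sb+tv)$ is the segment with endpoints $(t+sm(b))v$ and $(t+sM(b))v$. Since $\{0\}$ is stable, Theorem 1 shows that every $K_v$ is stable.

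Let $x\in S$, and let $T$ be the convex cone generated by $S-x$. If $x\notin\operatorname{WE}(A,S)$, then $x-A\subset K_v$ for some nonzero $v\in T$. Hence $x-\operatorname{WE}(A)\subset K_v$, and $x\notin\operatorname{proj}_S\operatorname{WE}(A)$.

Suppose now that $x\in\operatorname{WE}(A,S)$ but $x\notin\operatorname{proj}_S\operatorname{WE}(A)$. Then $x\notin\operatorname{WE}(A)$, so there is $v\in\bigcap_aD(x-a)$, and necessarily $v\notin T$. Let $\Gamma\subseteq\operatorname{WE}(A)$ be the union of the segments joining points of $A$.

For $z\in\Gamma$ we have $v\in D(x-z)$, because $K_v$ is convex. The convex set $D(x-z)\cap T$ is thus nonempty and misses the line $\mathbb Rv$, so it lies on one side of that line. By openness, this side is locally constant in $z$. It is therefore the same throughout the connected set $\Gamma$.

Choose $e_a\in D(x-a)\cap T$ for each $a\in A$, and let $e$ be one of these vectors making the smallest angle with $v$. For every $a$, the vector $e$ is a nonnegative combination of $v$ and $e_a$. Hence $e\in T\cap\bigcap_aD(x-a)$, contradicting (F1). ∎

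## 4. Weakly efficient points in higher dimensions

**Theorem 2.** *Let $\|\cdot\|$ be any norm on $X=\mathbb R^n$. Let $S$ be a closed convex set of dimension at least two, translated so that $0\in S$, and let $V=\operatorname{span}S$. The following are equivalent.*

(i) *$\operatorname{WE}(A,S)=\operatorname{proj}_S\operatorname{WE}(A)$ for every nonempty finite $A\subset X$.*

(ii) *$\operatorname{proj}_S[a,b]\subseteq\operatorname{WE}(\{a,b\},S)$ for all $a,b\in X$.*

(iii) *$V$ is a factor of $X$, and at least one of the following holds.*

* (a) *$\dim V=2$, or $S=V$.*
* (b) *$S=\{x\in V:f(x)\in I\}$, where $I$ is a closed interval and $f$ is a nonzero linear form on $V$ whose kernel is a factor of $V$.*
* (c) *$V=Y\oplus\mathbb Ru_1\oplus\dots\oplus\mathbb Ru_m$ and $S=Y+I_1u_1+\dots+I_mu_m$, where the $I_i$ are closed intervals and, for some $p\in[1,\infty)$,*
$$\Big\|y+\sum_i t_iu_i\Big\|^p=\|y\|^p+\sum_i|t_i|^p\qquad(y\in Y,\ t\in\mathbb R^m).$$
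* (d) *$V=Y\oplus U$ and $S=Y+C$, where $C\subseteq U$ is closed and convex, the norm of $U$ is ellipsoidal, and*
$$\|y+u\|^2=\|y\|^2+\|u\|^2\qquad(y\in Y,\ u\in U).$$

Intervals may be unbounded. The subspace $Y$ may be zero, and its norm is unrestricted. For an ellipsoidal norm, (d) always holds with $Y=\{0\}$; this is the case proved by Carrizosa et al. (1993).

**Proof.** (i)⇒(ii) follows from (F3).

(ii)⇒(iii). Let $x_0\in\operatorname{ri}S$, define $W$ as in Lemma 1, and suppose that $w\in[a,b]\cap W$. Then $x_0\in\operatorname{proj}_S(x_0-w)$, so (ii) gives
$$
x_0\in\operatorname{WE}(\{x_0-a,\,x_0-b\},S).\tag{8}
$$
The cone generated by $S-x_0$ is $V$. Hence $D(a)\cap D(b)\cap V=\emptyset$ by (F1), and $V$ is a factor by Lemma 1.

Assume that (a) fails. Condition (ii) holds in particular for $a,b\in V$, so we may now work in $V$. Thus we take $X=V$, with $n\ge3$ and $S\ne X$.

A closed convex set with interior points is the intersection of its tangent half-spaces, that is, of its supporting half-spaces at the boundary points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Let $\{f\le f(x_0)\}$ be tangent to $S$ at such a point $x_0$, with $\|f\|_*=1$. The closed cone generated by $S-x_0$ is then $\{f\le0\}$. We claim that $H=\ker f$ is a factor.

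Let $w\in[a,b]$ satisfy $\|w+y\|\ge\|w\|$ for all $y\in H$, which means that $\|w\|=|f(w)|$. By Lemma 1, it suffices to show that $D(a)\cap D(b)\cap H=\emptyset$. Changing the signs of $a,b,w$ if necessary, we may assume that $f(w)\le0$. For $x\in S$,
$$\|x-x_0+w\|\ge-f(x-x_0)-f(w)\ge\|w\|.$$
So $x_0\in\operatorname{proj}_S(x_0-w)$, and (8) holds again. By (F1), $D(a)\cap D(b)$ misses $\{f\le0\}$, which contains $H$. This proves the claim.

Let $\mathcal H$ be the family of hyperplanes $H$ obtained in this way. The set $S$ is an intersection of half-spaces bounded by translates of members of $\mathcal H$. If $\mathcal H$ has one member, (b) holds. Otherwise the two alternatives of Lemma 4 give (c) and (d), respectively.

(iii)⇒(i). By Lemma 2 we may assume that $X=V$. Case (a) is then Lemma 5 or is trivial.

*Cases (c) and (d).* Take $p=2$ in case (d). For $\lambda\in\Lambda$, the function $\Phi_\lambda=\sum_a\lambda_a\|\cdot-a\|^p$ is a sum of functions of the separate components. The set $S$ is a product, and $\operatorname{proj}_S$ acts componentwise. In each component, the constrained minimizers are exactly the projections of the unconstrained ones:

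* On $Y$ there is no constraint.
* On $\mathbb Ru_i$ we minimize a coercive convex function of one variable over a closed interval.
* On $U$ the function is the squared distance to a weighted mean, plus a constant, as observed by Carrizosa et al. (1993).

Hence $\operatorname{argmin}_S\Phi_\lambda=\operatorname{proj}_S\operatorname{argmin}_X\Phi_\lambda$. Taking the union over $\lambda$ and using (F2) gives (i).

*Case (b).* Put $H=\ker f$, $u=u_H$ and $N=N_H$. After rescaling $I$, we have $S=H+Iu$. Let $\kappa(t)$ be the point of $I$ closest to $t$. By (3),
$$\operatorname{proj}_S(y+tu)=\{y+\kappa(t)u\}\qquad(y\in H).$$

We first prove a monotonicity property: for $z,v\in H$ and $s<s'$,
$$
v-u\in D(z+su)\ \Longrightarrow\ v-u\in D(z+s'u).\tag{9}
$$
If $z=0$, the hypothesis forces $s>0$, and the two cones coincide. So let $r=\|z\|>0$, and let $\delta$ be the directional derivative of the norm at $z$ in the direction $v$. Every $(\beta,\gamma)\in\partial N(r,s)$ has $\beta>0$. By the chain rule, the hypothesis of (9) means that $\delta<\gamma/\beta$ for all these subgradients. It is therefore enough to show that $\sigma\le\sigma'$ whenever $\sigma$ and $\sigma'$ are such quotients at $(r,s)$ and $(r,s')$.

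Put $(\rho,\tau)=(r,s)/N(r,s)$ and $(\rho',\tau')=(r,s')/N(r,s')$. The subgradient inequalities give
$$\rho'+\sigma\tau'\le\rho+\sigma\tau,\qquad \rho+\sigma'\tau\le\rho'+\sigma'\tau'.$$
Adding them, we get $(\sigma'-\sigma)(\tau'-\tau)\ge0$. The function $s\mapsto s/N(r,s)$ is strictly increasing, since it equals $\operatorname{sgn}(s)/N(r/|s|,1)$ for $s\ne0$. Thus $\tau<\tau'$, and (9) follows.

Now fix $y\in H$, and put
$$x_t=y+tu,\qquad\Delta_t=\bigcap_{a\in A}D(x_t-a),\qquad O^\pm=\{t:\Delta_t\cap(H\pm u)\ne\emptyset\}.$$
By (3), the set $\Delta_t\cap H$ does not depend on $t$. If it is nonempty, no $x_t$ belongs to $\operatorname{WE}(A,S)$ or to $\operatorname{WE}(A)$. Both sides of (i) then miss the line $y+\mathbb Ru$.

Suppose that $\Delta_t\cap H$ is empty. The open sets $O^+$ and $O^-$ are then disjoint, because $\Delta_t$ is convex. The set $O^-$ contains all large $t$ and, by (9), is closed upwards. Replacing $u$ by $-u$ gives the symmetric statement for $O^+$. Hence $O^+=(-\infty,t_1)$ and $O^-=(t_2,\infty)$ for some real $t_1\le t_2$.

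By (F1), $x_t\in\operatorname{WE}(A)$ iff $t\in[t_1,t_2]$. Again by (F1), for $t\in I$ we have $x_t\notin\operatorname{WE}(A,S)$ iff
$$t<\min(t_1,\sup I)\quad\text{or}\quad t>\max(t_2,\inf I),$$
that is, iff $t\notin\kappa([t_1,t_2])$. So the two sides of (i) agree on every line $y+\mathbb Ru$. ∎

A single feasible set can therefore force the norm to be ellipsoidal.

**Corollary 1.** *Let $n\ge3$, and let $S$ be a closed convex set which has interior points and contains no line. Then $S$ has the projection property iff the norm is ellipsoidal or, in suitable linear coordinates, the norm is an $\ell_p$-norm with $1\le p<\infty$ and $S$ is a product of intervals.*

*In particular, for $n\geq 3$, if one $n$-simplex has the projection property then the norm is ellipsoidal, and every nonempty closed convex set has it.*

**Proof.** In Theorem 2 we have $V=X$. Cases (a) and (b) are excluded, and $Y=\{0\}$ in cases (c) and (d). An $n$-simplex is not a product of intervals in any coordinates. ∎

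## 5. The $\ell_p$-metrics

Let $e_1,\dots,e_n$ be the standard basis. A *box* is a product of $n$ nonempty closed intervals, possibly unbounded or reduced to points. A *coordinate plane* is a subspace spanned by two of the $e_i$.

**Theorem 3.** *Let $n\ge3$, let $\mathbb R^n$ carry the $\ell_p$-norm with $p\ne2$, and let $S$ be nonempty, closed and convex.*

1. *For $1<p<\infty$, $S$ has the projection property iff it is a box or lies in a translate of a coordinate plane.*
2. *For $p=1$, $S$ has the projection property iff it is of one of these two types, or is one-dimensional with a direction $v$ such that $|v_i|>\sum_{j\ne i}|v_j|$ for some $i$.*
3. *For $p=\infty$, $S$ has the projection property iff it is a point or $\mathbb R^n$.*

**Proof.** *Sufficiency.* For $p<\infty$, every nonzero coordinate subspace is a factor. Sets parallel to a coordinate plane are therefore covered by Lemmas 2 and 5, and the remaining boxes by Theorem 2(c). For the additional directions $v$ in statement 2, the projection onto $\mathbb Rv$ is the linear map $z\mapsto(z_i/v_i)v$, so Theorem 1 applies. The sets in statement 3 have the property trivially.

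*Necessity when $\dim S\ge2$.* Let $V$ be any factor of dimension at least two, with complement $W$. The involution $w+v\mapsto v-w$ is a linear isometry. As $p\ne2$, it is a signed permutation of the coordinates. Its fixed space $V$ thus has a basis of disjointly supported vectors of the forms $e_i$ and $e_i\pm e_j$.

Suppose that $v=e_i\pm e_j$ occurs in this basis. Then $w=e_i\mp e_j\in W$. Let $v'$ be another basis vector, rescaled so that $\|v'\|=\|v\|$. Then
$$2=\|w+v\|=\|w+v'\|=4^{1/p},$$
where $1/\infty=0$. This is impossible for $p\ne 2$. So $V$ and $W$ are complementary coordinate subspaces. If $p=\infty$, strict monotonicity further forces $W=\{0\}$.

By Theorem 2, a set $S$ with the projection property spans, after translation, a coordinate subspace $V$. If $\dim V\ge3$, the proof of that theorem shows that $S$ is an intersection of half-spaces of $V$ bounded by translates of factors of $V$. Applying the preceding paragraph within $V$, we see that $S$ is a box. For $p=\infty$, we have $V=\mathbb R^n$ and there are no such half-spaces, so $S=\mathbb R^n$.

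*Necessity when $\dim S=1$.* We use Theorem 1. After changing signs of coordinates, the direction $v$ of $S$ is nonnegative.

Let $1<p<\infty$, and suppose that $v$ has three positive coordinates, say the first three. The points projecting to $0$ on $\mathbb Rv$ are the solutions of
$$\sum_iv_i|z_i|^{p-1}\operatorname{sgn}z_i=0.$$
Set $z_i=0$ for $i>3$, and use the variables $v_i^{1/(p-1)}z_i$ for $i\le3$. Then $(1,-1,0)$ and $(1,0,-1)$ are solutions, but their sum is not. Hence the projection is not linear.

Let $p=1$. Call an index set $J$ *heavy* if $\sum_{i\in J}v_i>\frac12\sum_iv_i$. Then $z\in K_v$ iff $\{i:z_i<0\}$ is heavy. To each $J$ associate the vector equal to $-1$ on $J$ and to $2$ elsewhere. The cone $K_v$ is convex, so adding two such vectors shows that the intersection of two heavy sets is heavy. Thus there is a smallest heavy set $J_0$. For $i\in J_0$ the complement of $\{i\}$ is not heavy, so $v_i\ge\frac12\sum_jv_j$. Either $J_0=\{i\}$ and $v_i>\sum_{j\ne i}v_j$, or $J_0$ has two elements and is the support of $v$.

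Let $p=\infty$. If $v$ has two positive coordinates, say $v_1$ and $v_2$, then $K_v$ contains $-3e_1+2e_3$ and $-3e_2+2e_3$ but not their sum. So $K_v$ is not stable. Otherwise we may take $v=e_1$. Then $M(z)=z_1+\max_{j\ge2}|z_j|$, which for $n\ge3$ is not the maximum of two linear forms. ∎

## 6. Extensions

The Euclidean formula was originally stated with $\operatorname{conv}A$ in place of $\operatorname{WE}(A)$. For feasible sets of dimension at least two, the preceding results also determine when that version holds.

**Corollary 2.** *Let $S$ and $V$ be as in Theorem 2. Then*
$$\operatorname{WE}(A,S)=\operatorname{proj}_S(\operatorname{conv}A)\quad\text{for every nonempty finite }A\subset X$$
*iff $V$ is a factor and either the norm of $V$ is ellipsoidal or $V$ is a strictly convex plane.*

**Proof.** Suppose that the formula holds. It implies condition (ii) of Theorem 2, so $V$ is a factor. We claim that
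$$
\operatorname{WE}(A,V)=\operatorname{conv}A\qquad\text{for every nonempty finite }A\subset V.\tag{10}
$$
Both sets are bounded and commute with homotheties, so we may assume that both lie in $\operatorname{ri}S$. By (F1), $\operatorname{WE}(A,V)=\operatorname{WE}(A,S)\cap\operatorname{ri}S$, and this set equals $\operatorname{conv}A$ by hypothesis.

For two points, (10) shows that $\|z-a\|+\|z-b\|=\|a-b\|$ only when $z\in[a,b]$. So $V$ is strictly convex. Moreover, the minimizers of $\max_a\|\cdot-a\|$ on $V$, called Chebyshev centres, are weakly efficient and hence lie in $\operatorname{conv}A$. A normed space of dimension at least three in which every finite set has a Chebyshev centre in its convex hull is an inner product space (Klee, 1960; Garkavi, 1964; see Amir, 1986). This proves necessity.

Conversely, (10) is known for ellipsoidal norms and for strictly convex planes (Kuhn, 1967; Thisse, Ward and Wendell, 1984; Durier and Michelot, 1986). By Theorem 2 and Lemma 2,
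$$
\operatorname{WE}(A,S)=\operatorname{proj}_S\operatorname{WE}(PA,V)=\operatorname{proj}_S(\operatorname{conv}PA)=\operatorname{proj}_S(\operatorname{conv}A).\qquad∎
$$

For strictly convex norms, all the results above hold with efficient points in place of weakly efficient ones. We have not treated efficient points for other norms, properly efficient points, or asymmetric gauges.
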